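\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\hr}{\hat{\rho}}
\newtheorem{problem}{\bf Problem}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\it Proof: }}{\hfill$\square$\par\medskip}

\title{A Nearly Time-Optimal Explicit Reference Governor\\ for Nonlinear Systems with Concave Lyapunov Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper strengthens the theorem of Garone and Nicotra on the Explicit Reference Governor by changing the direction in which the applied reference moves. The new law is in closed form and enforces the constraints. If the admissible references form a convex set with nondegenerate thresholds, the applied reference converges to the exact projection of any constant request, with no static margin. If the square roots of the Lyapunov thresholds are concave and the request is strictly admissible, its path is within a factor $2$ of the shortest in the metric defined by the thresholds, up to an arbitrarily small smoothing loss. This holds in every dimension. Suppose in addition that these square roots have slope at most one, that the Lyapunov function is quadratic in suitable coordinates and decays exponentially, and that the plant starts near an equilibrium. Then, for an explicit tuning, the settling time is at most $C_1T^*+C_2$, where $T^*$ is the minimum over all reference signals that respect the same Lyapunov bound. The constants depend only on a decay rate and a speed bound of the plant. The standard straight-line and attraction/repulsion laws satisfy no such inequality. The results are specialized to linear systems and robotic manipulators with polytopic constraints.
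\end{abstract}

\section{Introduction}
A stabilizing controller designed without regard to constraints may violate them when its set-point changes by a large amount. A reference governor prevents this by filtering the set-point and leaving the controller as it is. Most governors, like Model Predictive Control, solve an optimization problem online; see the survey \cite{survey}.

For nonlinear plants, Gilbert and Kolmanovsky \cite{GK99,GK02} replaced the constraints with an upper bound on a Lyapunov function. Garone and Nicotra \cite{GN14} showed that this bound can be enforced without optimization. Their Explicit Reference Governor (E-RG) moves the applied reference straight towards the request, at a speed set by the distance of the Lyapunov function from its bound. Theorem 1 of \cite{GN14} states that the reference is continuous and that the constraints hold. It also states that the reference converges to the request or, if the request is inadmissible, to the last point of the segment that has a prescribed static margin.

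The E-RG has since been recast as the product of a dynamic safety margin and a navigation field \cite{NG18}, and extended to time delays \cite{delay}, concave constraints \cite{HG20} and sampled implementations \cite{MH24}. The usual navigation field is a sum of attraction and repulsion terms. Nakano, Garone and Notomista \cite{NGN26} recently replaced it with a closed-form barrier function update, and proved convergence to requests interior to a smoothed admissible set, assumed convex. Finite-time convergence is known for governors that search or optimize online \cite{GK02,CK26}, and directional metrics have been used to travel faster along a given path \cite{LAA20}.

These results say that the request is reached. They do not say how much time is lost by using a closed-form law. To our knowledge, no E-RG has been proved to settle within a constant factor of the minimum time uniformly over the constraint sets. Section \ref{sec:ex} shows that the straight-line and attraction/repulsion laws do not, even for a first order plant with two linear constraints.

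In this paper we give an E-RG that does, the minimum being taken over all reference signals that respect the same Lyapunov bound. Theorem \ref{th:main} establishes safety and, for convex admissible sets, convergence to the exact projection of the request. For concave thresholds it also shows that the path of the reference is essentially within a factor $2$ of a geodesic. Theorem \ref{th:time} turns this into the settling time guarantee, for thresholds of slope at most one and exponentially decaying Lyapunov functions that are quadratic in suitable coordinates.

Several ingredients come from elsewhere. When the threshold is the distance to the boundary, the metric we use is the quasihyperbolic metric of Gehring and Palka \cite{GP76}. It is also the reciprocal clearance cost of motion planning, for which offline approximation algorithms exist in the plane \cite{WBH08,AFS16}. Our field descends a quotient potential of the type introduced by Koditschek and Rimon \cite{KR90}, and a smooth minimum of the constraints is used in \cite{NGN26}. Nesterov and Todd \cite{NT02} compared central paths with geodesics, in a different metric. The new steps are the length bounds of Proposition \ref{pr:geo}, the lower bound of Proposition \ref{pr:low}, and the modification of the field that handles inadmissible requests.

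\section{System Description and Problem Statement}
Consider the pre-compensated system and the constraints
\begin{gather}
\dot x=f(x,g),\qquad x\in\R^n,\ g\in\R^m, \label{sys}\\
c_i(x,x_g)\ge0,\qquad i=1,\dots,n_c. \label{con}
\end{gather}
Here $f$ is locally Lipschitz and, for each constant $g$, the equilibrium $x_g$ is Globally Asymptotically Stable (GAS). We write $|\cdot|$ for the Euclidean norm and $a_+=\max\{a,0\}$.

As in \cite{GN14}, the constraints are handled through a $C^1$ Lyapunov function $V(x,g)\ge0$. We are also given \emph{thresholds} $\delta_i:\R^m\to\R$ with locally Lipschitz gradients. They are signed square roots of the levels $\Gamma_i$ of \cite{GN14}. Define
\[
\delta_\infty=\min_i\delta_i,\qquad D=\{g:\delta_\infty(g)>0\},\qquad
\C=\{(x,g):g\in D,\ V(x,g)\le\delta_\infty(g)^2\}.
\]

\begin{assumption}\label{as:1}
The function $V$ vanishes at $(x_g,g)$, and $x$ is bounded whenever $V(x,g)$ and $g$ are. The set $D$ is nonempty, and $|\nabla\delta_i|\le\theta$ on $D$ for some $\theta>0$. The constraints (\ref{con}) hold on $\C$, and $\nabla_xV\cdot f\le0$ on an open set containing $\C$.
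\end{assumption}

\begin{assumption}\label{as:2}
The set $D$ is convex, and $\nabla\delta_i(g)\ne0$ whenever $g\in\overline D$ and $\delta_i(g)=0$.
\end{assumption}

Assumption \ref{as:1} allows Lyapunov functions of LaSalle type. Assumption \ref{as:2} makes explicit the convexity used in the convergence proof of \cite{GN14}, and adds a nondegeneracy condition. It holds automatically if the $\delta_i$ are concave.

Given $x(0)$ and $r\in D$, the \emph{minimum time} $T^*$ is the infimum of the $T\ge0$ for which some bounded measurable signal $g$ satisfies
\begin{equation}\label{comp}
(x(t),g(t))\in\C\quad\forall t\in[0,T],\qquad g(T)=r.
\end{equation}
Such a signal may jump, and may be computed offline from the full model. Thus $T^*$ is a lower bound for every governor, explicit or not, that enforces $V\le\min_i\Gamma_i$.

\begin{problem}
Given a request $r(t)$ that is revealed online, find a closed-form law for $\dot g$ such that:
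\begin{itemize}
\item the constraints (\ref{con}) hold at all times;
\item for constant $r$, the reference tends to the point of $\overline D$ nearest to $r$;
\item for constant $r\in D$, the settling time is comparable with $T^*$.
\end{itemize}
\end{problem}

\section{A Near-Geodesic Reference Governor}
Inside $\C$, a small threshold keeps the state close to an equilibrium, where it moves slowly. This suggests measuring a path $y$ of references by $\int|dy|/\delta_\infty(y)$. Short paths in this sense bend away from the constraints.

To obtain a smooth law, fix $p\ge1$ and define on $D$
\[
\delta_p=\Big(\sum_i\delta_i^{-p}\Big)^{-1/p},\qquad
\nabla\delta_p=\sum_iw_i\nabla\delta_i,\qquad w_i=(\delta_p/\delta_i)^{p+1}.
\]
Since $\sum_i(\delta_p/\delta_i)^p=1$, we have
\begin{equation}\label{soft}
n_c^{-1/p}\delta_\infty\le\delta_p\le\delta_\infty,\qquad n_c^{-2}\le\sum_iw_i\le1,\qquad|\nabla\delta_p|\le\theta .
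\end{equation}
A power mean with negative exponent is concave and nondecreasing in its arguments, so $\delta_p$ is concave when the $\delta_i$ are. For $g_0=g(0)$ and $r$ in $D$, and $1\le p\le\infty$, let
\[
k_p=\inf_y\int\frac{|dy|}{\delta_p(y)},\qquad \Lambda_p=\ln\frac{\delta_p(r)}{\delta_p(g_0)},
\]
where the infimum is over Lipschitz paths from $g_0$ to $r$ in $D$.

With $\ell=|r-g|$ and $\hr=(r-g)/\ell$, the proposed law is
\begin{equation}\label{law}
\dot g=\phi(x,g)\,\sigma(g,r)\,\frac{v(g,r)}{|v(g,r)|}\qquad(\dot g=0\text{ if }g=r),
\end{equation}
where
\begin{enumerate}
\item $\phi=\kappa\,(\delta_p^2-V)_+/\delta_p$, with $\kappa>0$, is a rescaled form of the feedback term of \cite{GN14};
\item $\sigma=\min\{1,\ell/\epsilon\}$, with $\epsilon>0$, is the smoothing term of \cite{GN14};
\item $v$ is the new direction
\begin{equation}\label{v}
v=\frac{\ell}{\delta_p}\nabla\delta_p+\max\Big\{2,\ 1-\frac{\ell}{\delta_p}\nabla\delta_p\cdot\hr\Big\}\,\hr .
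\end{equation}
\end{enumerate}
The law uses only the current values of $V$, $\delta_i$ and $\nabla\delta_i$. Writing $\nabla\delta_p=q\hr+\pi$ with $\pi\perp\hr$ gives
\begin{equation}\label{split}
v=a\hr+\frac{\ell}{\delta_p}\pi,\qquad a=\max\Big\{2+\frac{\ell q}{\delta_p},\,1\Big\}.
\end{equation}
In particular $|v|\ge v\cdot\hr\ge1$, so (\ref{law}) is well defined.

\begin{theorem}\label{th:main}
Let Assumption \ref{as:1} hold, let $(x(0),g_0)\in\C$, and let $g$ follow (\ref{law}) with any $p\in[1,\infty)$ and $\kappa,\epsilon>0$. Then:
\begin{itemize}
\item[a)] for every piecewise continuous $r(t)$, the solution exists for all $t\ge0$ and is unique, and $g$ is locally Lipschitz;
\item[b)] for every such $r(t)$, the pair $(x,g)$ stays in $\C$, so (\ref{con}) always holds;
\item[c)] if Assumption \ref{as:2} holds and $r\in\R^m$ is constant, then $|g-r|$ is nonincreasing, $g\to r^*$ and $x\to x_{r^*}$, where $r^*$ is the Euclidean projection of $r$ on $\overline D$;
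\item[d)] if the $\delta_i$ are concave and $r\in D$ is constant, then
\[
\int_0^\infty\frac{|\dot g|}{\delta_\infty(g)}\,dt\ \le\ 2\,n_c^{1/p}\,k_\infty .
\]
\end{itemize}
\end{theorem}

\begin{pf}
a), b) The unit vector $v/|v|$ is locally Lipschitz as a function of $(g,\ell,\hr)$, up to and including $\ell=0$. For two nonzero offsets $\ell\hr$ and $\ell'\hr'$ we have $\ell|\hr-\hr'|\le2|\ell\hr-\ell'\hr'|$. Since $\sigma\le\ell/\epsilon$, the right-hand side of (\ref{law}) is locally Lipschitz on $\R^n\times D\times\R^m$, also at $g=r$. Hence there is a unique maximal solution with $g\in D$.

Suppose that $V>\delta_\infty^2$ at some time, and let $t_0$ be the last earlier time at which $V=\delta_\infty^2$. Just after $t_0$ we have $V>\delta_p^2$, so $g$ is constant and $V$ does not increase. This is a contradiction, so the solution stays in $\C$.

Finally, $|\dot g|\le\kappa\delta_p$ and $|\dot\delta_p|\le\theta\kappa\delta_p$. On bounded time intervals $g$ therefore stays in a compact subset of $D$, and $x$ is bounded by Assumption \ref{as:1}. The solution is thus global.

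\smallskip
c) We use the converging-input converging-state property \cite{Sontag}: if $f$ is locally Lipschitz, $g(t)\to\bar g$, $x(t)$ is bounded and $x_{\bar g}$ is GAS for the constant input $\bar g$, then $x(t)\to x_{\bar g}$.

By (\ref{split}), $\dot\ell\le-|\dot g|/|v|$. So $\ell$ decreases from $\ell_0$ to a limit $\bar\ell$, and $g$ and $x$ are bounded. Suppose that $\bar\ell>|r-r^*|$, and pick $y\in D$ with $|y-r|<\bar\ell$. We claim that there is $b>0$ such that
\begin{equation}\label{cq}
\nabla\delta_p(g)\cdot(y-g)\ge b\quad\text{whenever } g\in D,\ |g-r|\le\ell_0,\ \delta_p(g)\le b .
\end{equation}
Otherwise, passing to a limit gives a point $g^\circ\in\partial D$ and weights $w_i^\circ\ge0$ with $\sum_iw_i^\circ\nabla\delta_i(g^\circ)\cdot(y-g^\circ)\le0$. The weights are not all zero by (\ref{soft}), and $w_i^\circ=0$ unless $\delta_i(g^\circ)=0$. If $\delta_i(g^\circ)=0$, convexity of $D$ gives $\nabla\delta_i(g^\circ)\cdot(y'-g^\circ)\ge0$ for all $y'\in D$. This inequality is strict because $D$ is open and the gradient is nonzero. The contradiction proves (\ref{cq}).

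Next we show that $\delta_p$ stays away from zero. By (\ref{split}),
\[
\nabla\delta_p\cdot v=aq+\ell|\pi|^2/\delta_p,
\]
which is nonnegative if $q\ge0$. Let $q<0$ and $\delta_p\le b$. Then $a\le2$. Also $\hr\cdot(y-g)\ge\ell-|y-r|>0$, so (\ref{cq}) gives $b\le\pi\cdot(y-g)=\pi\cdot(y-r)\le\ell|\pi|$. Therefore
\[
\nabla\delta_p\cdot v\ge\frac{b^2}{\ell_0\delta_p}-2\theta .
\]
It follows that $\delta_p(g(t))\ge\min\{\delta_p(g_0),\,b,\,b^2/(2\theta\ell_0)\}$ for all $t$.

Consequently $|v|$ is bounded, and $\dot\ell\le-|\dot g|/|v|$ gives $\int_0^\infty|\dot g|\,dt<\infty$. So $g$ tends to some $\bar g\in D$, whence $x\to x_{\bar g}$ and $V\to0$. But then $|\dot g|\to\kappa\delta_p(\bar g)\min\{1,\bar\ell/\epsilon\}>0$, which contradicts integrability. Hence $\bar\ell=|r-r^*|$. The projection inequality $|g-r^*|^2\le\ell^2-|r-r^*|^2$ now gives $g\to r^*$, and $x\to x_{r^*}$ follows.

\smallskip
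d) Concavity gives $\ell\,\nabla\delta_p\cdot\hr\ge\delta_p(r)-\delta_p(g)>-\delta_p(g)$, so the maximum in (\ref{v}) equals $2$. Thus $\ell v=N$, where
\begin{equation}\label{N}
\Phi(g)=\frac{|r-g|^2}{\delta_p(g)},\qquad N=-\delta_p\nabla\Phi=\Phi\,\nabla\delta_p+2(r-g).
\end{equation}
The reference therefore moves forward along the integral curve of $N$ from $g_0$. By Proposition \ref{pr:geo} below, $\int|\dot g|/\delta_p\,dt\le2k_p$. The claim follows from (\ref{soft}).
\end{pf}

\begin{remark}
The limit in c) does not depend on $g_0$ or on the tuning, whereas the limit in \cite{GN14} depends on $g_0$ and on the static margin. If a margin is wanted, it can be obtained by subtracting a constant from each $\delta_i$, provided the assumptions hold for the shifted thresholds.
\end{remark}

\section{Concave Thresholds / Length of the Reference Path}
If $D$ is a half-space and the threshold is the distance to its boundary, then $\Phi$ is an increasing function of the hyperbolic distance to $r$, and the integral curves of $N$ are geodesics. The following proposition shows that little is lost for any other concave threshold. Its second bound is needed for the settling time, because moving towards larger thresholds can take almost no time.

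\begin{proposition}\label{pr:geo}
Let the $\delta_i$ be concave and let $g_0\ne r$ lie in $D$. The integral curve of $N$ from $g_0$ tends to $r$, and its length $J=\int|dg|/\delta_p(g)$ satisfies
\begin{equation}\label{two}
J\le2k_p .
\end{equation}
If moreover $|\nabla\delta_p|\le1$ on $D$, then
\begin{equation}\label{four}
J-\Lambda_p\le4(k_p-\Lambda_p)+4 .
\end{equation}
\end{proposition}

\begin{pf}
Translate so that $r=0$. Write $\delta=\delta_p$, $\delta_0=\delta(g_0)$ and $\Phi_0=\Phi(g_0)$.

\smallskip
\emph{Step 1: the length as an integral over levels.} Along $dg/d\tau=N(g)$ we have $g\cdot N\le-|g|^2$ by (\ref{split}), and $d\Phi/d\tau=-|N|^2/\delta$. The set $\{g\in D:|g|\le|g_0|,\ \Phi\le\Phi_0\}$ is compact, because $\delta$ tends to zero at $\partial D$ and $0\in D$. So the curve exists for all $\tau\ge0$ and tends to $0$, and $\Phi$ decreases strictly from $\Phi_0$ to $0$.

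For $0<c\le\Phi_0$, let $j(c)$ be the value of $1/|N|$ at the point of the curve where $\Phi=c$. Put $j(c)=0$ for $c>\Phi_0$. Then
\[
J=\int_0^\infty\frac{|N|}{\delta}\,d\tau=\int_0^\infty j(c)\,dc .
\]
Let $y\in D$ and $B=c\,\delta(y)-|y|^2$. At a point $g$ with $\Phi(g)=c$, concavity and $c\,\delta(g)=|g|^2$ give
\begin{equation}\label{evi}
N\cdot(y-g)\ge c\,\big(\delta(y)-\delta(g)\big)-2g\cdot(y-g)=B+|y-g|^2 .
\end{equation}
Suppose that $B>0$. Then (\ref{evi}) gives $|N|\ge2\sqrt B$ and $|N|\ge B/|y-g|$. At earlier points of the curve $\Phi$ is larger, so $N\cdot(y-g)>0$ there too. Hence $|y-g|\le|y-g_0|$, as is usual for gradient flows of convex functions. We conclude that, for all $c>0$ and $y\in D$,
\begin{equation}\label{key}
j(c)\le\min\Big\{\frac1{2\sqrt B},\ \frac{|y-g_0|}{B}\Big\}\qquad\text{if } B=c\,\delta(y)-|y|^2>0 .
\end{equation}

\emph{Step 2: a competing path.} Take any Lipschitz path from $g_0$ to $0$ in $D$. Split it at a point $y^*$ where $\delta$ attains its maximum $h$ on the path. Let $K_1$ and $K_2$ be the values of $\int|dy|/\delta$ on the first and second parts. Let $S$ be the Euclidean length of the first part, and put
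\[
R=|y^*|+S,\qquad c^*=2R^2/h .
\]
All points of the first part have norm at most $R$. In particular $\Phi_0\le R^2/\delta_0$.

For $\beta\in[\delta_0,h]$, let $y_\beta$ be the first point of the path with $\delta=\beta$, and let $s(\beta)$ be the Euclidean length up to that point. Before $y_\beta$ we have $\delta<\beta$. Integrating $1/\delta=1/h+\int_\delta^h\beta^{-2}d\beta$ along the first part therefore gives
\begin{equation}\label{K1}
K_1\ge\frac Sh+\int_{\delta_0}^h\frac{s(\beta)}{\beta^2}\,d\beta .
\end{equation}

\emph{Step 3: levels below $c^*$.} For $\varrho\ge0$ let
\[
H(\varrho)=\min\big\{h,\ \max\{\delta(y):y\in D,\ |y|\le\varrho\}\big\}.
\]
This function is positive, nondecreasing and concave. It is Lipschitz because $H(\varrho)\le H(0)+\varrho|\nabla\delta(0)|$, and it equals $h$ for $\varrho\ge|y^*|$. By concavity $\varrho/H(\varrho)$ is nondecreasing. So $c(\varrho)=2\varrho^2/H(\varrho)$ increases from $0$ to $c^*$ on $[0,R]$, and $c'(\varrho)\le4\varrho/H(\varrho)$ almost everywhere.

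A point with $|y|\le\varrho$ and $\delta(y)\ge H(\varrho)$ has $B\ge\varrho^2$ at the level $c(\varrho)$. By (\ref{key}), $j(c(\varrho))\le1/(2\varrho)$. Thus
\begin{equation}\label{lowlev}
\int_0^{c^*}j\,dc\le2\int_0^{|y^*|}\frac{d\varrho}{H(\varrho)}+\frac{2S}h\le2K_2+\frac{2S}h .
\end{equation}
The last inequality holds because $\delta(y)\le H(|y|)$ on the second part, along which $|y|$ goes from $|y^*|$ to $0$.

\smallskip
\emph{Step 4: levels above $c^*$.} As $\beta$ runs over $[\delta_0,h]$, the levels $c=2R^2/\beta$ cover all $c\ge c^*$ with $j(c)\ne0$. The point $y_\beta$ has $B\ge R^2$, so $j(c)\le s(\beta)/R^2$. By (\ref{K1}),
\[
\int_{c^*}^\infty j\,dc\le2\int_{\delta_0}^h\frac{s(\beta)}{\beta^2}\,d\beta\le2K_1-\frac{2S}h .
\]
Adding (\ref{lowlev}) gives $J\le2(K_1+K_2)$. Taking the infimum over paths proves (\ref{two}).

\smallskip
\emph{Step 5: proof of (\ref{four}).} If $|\nabla\delta|\le1$, then $e(\beta)=s(\beta)-(\beta-\delta_0)$ and $E=S-(h-\delta_0)$ are nonnegative. Inequality (\ref{K1}) becomes
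\begin{equation}\label{K1e}
K_1-\ln\frac h{\delta_0}\ge\frac Eh+\int_{\delta_0}^h\frac{e(\beta)}{\beta^2}\,d\beta .
\end{equation}
Every level $c\ge c^*$ with $j(c)\ne0$ has the form $c=R^2/u$ with $\delta_0\le u\le h/2$. Apply (\ref{key}) to $y_\beta$ with $\beta=\sqrt{2hu}\in[2u,h]$. Then $B\ge c(\beta-u)$, and so
\[
c\,j(c)\le\frac{\beta+e(\beta)}{\beta-u}\le1+\frac{2(u+e(\beta))}{\beta}=1+\frac\beta h+\frac{2e(\beta)}\beta .
\]
Since $|dc|/c=du/u=2\,d\beta/\beta$,
\[
\int_{c^*}^\infty j\,dc\le\ln\frac h{\delta_0}+2+4\int_{\delta_0}^h\frac{e(\beta)}{\beta^2}\,d\beta .
\]
Add (\ref{lowlev}), use $S/h\le1+E/h$ and (\ref{K1e}), and subtract $\Lambda_p=\ln(h/\delta_0)-\ln(h/\delta(0))$. This gives
\[
J-\Lambda_p\le4\Big(K_1-\ln\frac h{\delta_0}\Big)+2K_2+\ln\frac h{\delta(0)}+4\le4(K_1+K_2-\Lambda_p)+4 .
\]
Taking the infimum over paths proves (\ref{four}).
\end{pf}

\section{Exponential Lyapunov Functions / Settling Time}
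Passing from length to time requires quantitative information on the plant.

\begin{assumption}\label{as:3}
The $\delta_i$ are concave and $|\nabla\delta_i|\le1$ on $D$. There is a $C^1$ map $\psi(x)=(z(x),\tilde z(x))$, with $z(x)\in\R^m$, such that
\begin{equation}\label{Vpsi}
V(x,g)=|z(x)-g|^2+|\tilde z(x)|^2 .
\end{equation}
Moreover, for some $0<\lambda\le L$,
\begin{equation}\label{rates}
\nabla_xV\cdot f\le-2\lambda V,\qquad\Big|\frac{\partial\psi}{\partial x}f\Big|\le L\sqrt V\qquad\text{on }\C .
\end{equation}
\end{assumption}

The form (\ref{Vpsi}) may require a linear change of the reference coordinates, in which case the law (\ref{law}) is written in the new coordinates. Sections \ref{sec:lin} and \ref{sec:rob} verify the assumption for linear systems and manipulators. Let
\[
\chi=L/\lambda,\qquad\Lambda=\Lambda_\infty,\qquad X=k_\infty-\Lambda .
\]
The slope condition gives $X\ge0$. The \emph{settling time} $T_E$ of the law (\ref{law}) is the first time at which $|g-r|\le\epsilon$.

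\begin{theorem}\label{th:time}
Let Assumptions \ref{as:1} and \ref{as:3} hold. Let $r\in D$ be constant, and let $g_0\in D$ satisfy $V(x(0),g_0)\le\delta_\infty(g_0)^2/4$. Choose $\eta\in(0,1/8]$ and tune (\ref{law}) so that $n_c^{1/p}\le1+\eta$ and $\kappa\ge\lambda/\eta^2$. Then, for every $\epsilon>0$,
\begin{equation}\label{ratio}
T_E\le15\chi^2\,T^*+\frac{20+30\ln(2\chi)+7\eta\Lambda_+}{\lambda}.
\end{equation}
\end{theorem}

The term $7\eta\Lambda_+$ vanishes if $\delta_\infty(r)\le\delta_\infty(g_0)$. Otherwise it is at most $1$ once $\eta\le1/(7\Lambda)$. With this tuning the constants in (\ref{ratio}) depend only on $\lambda$ and $L$. They do not involve the dimension, the number or shape of the constraints, the two set-points, or $\epsilon$.

The theorem follows by substituting (\ref{lowT}) into (\ref{upT}) below.

\begin{proposition}\label{pr:up}
Under the hypotheses of Theorem \ref{th:time},
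\begin{equation}\label{upT}
\lambda T_E\le5X+5+7\eta\Lambda_+ .
\end{equation}
\end{proposition}

\begin{pf}
We may assume $g_0\neq r$. By Theorem \ref{th:main}c), $T_E$ is finite. Initially $V\le\delta_p^2$, and the argument for Theorem \ref{th:main}b) shows that this persists. On $[0,T_E]$ define
\[
u=\frac{\sqrt V}{\delta_p}\in[0,1],\qquad\omega=\frac{|\dot g|}{\delta_p}=\kappa(1-u^2),\qquad\zeta=\frac{\dot\delta_p}{\delta_p}.
\]
Then $|\zeta|\le\omega$ and $\omega\ge\kappa(1-u)$. By (\ref{Vpsi}) and (\ref{rates}), $\sqrt V$ is Lipschitz in time, with derivative at most $-\lambda\sqrt V+|\dot g|$ almost everywhere. Hence
\begin{equation}\label{udot}
\dot u\le-\lambda u+\omega-u\zeta .
\end{equation}
Let $\alpha=\min\{1-u,\eta\}$. We claim that, almost everywhere,
\begin{equation}\label{alpha}
\lambda\le\dot\alpha+(\omega-\zeta)+(\eta+\eta^2)\,\omega .
\end{equation}
Where $1-u<\eta$, inequality (\ref{udot}) reads $\lambda\le\dot\alpha+(\omega-\zeta)+\alpha\zeta+\lambda\alpha$. Here $\alpha\zeta\le\eta\omega$ and $\lambda\alpha\le\lambda\omega/\kappa\le\eta^2\omega$. Where $1-u\ge\eta$, we have $\dot\alpha=0$ almost everywhere and $\eta\omega\ge\kappa\eta^2\ge\lambda$. This proves (\ref{alpha}).

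On $[0,T_E]$ the reference traces an initial arc of the curve of Proposition \ref{pr:geo}. The integrand $(|dg|-d\delta_p)/\delta_p$ is nonnegative along the whole curve, so $\int(\omega-\zeta)\,dt\le J-\Lambda_p$. Also $\int\omega\,dt\le J$. Integrating (\ref{alpha}) and using (\ref{two}) and (\ref{four}) gives
\[
\lambda T_E\le\eta+4(k_p-\Lambda_p)+4+2\eta(1+\eta)k_p .
\]
By (\ref{soft}), $k_p\le(1+\eta)(X+\Lambda)$ and $\Lambda_p\ge\Lambda-\eta$. Therefore
\[
\lambda T_E\le4+5\eta+\big[4(1+\eta)+2\eta(1+\eta)^2\big]X+\big[4+2(1+\eta)^2\big]\eta\Lambda .
\]
For $\eta\le1/8$ the two brackets are at most $5$ and $7$.
\end{pf}

The next proposition shows that no signal can do much better. A competing signal may be discontinuous, so we first average it into a path whose length can be estimated.

\begin{proposition}\label{pr:low}
Under the hypotheses of Theorem \ref{th:time},
\begin{equation}\label{lowT}
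X\le3\chi^2\lambda T^*+3+6\ln(2\chi).
\end{equation}
\end{proposition}

\begin{pf}
Let $g$ satisfy (\ref{comp}). Write $\delta=\delta_\infty$, $\delta_0=\delta(g_0)$, $\delta_r=\delta(r)$, $W=\sqrt V$ and $z=z(x(t))$. For $\mu\ge L$ define
\[
\dot y=\mu(g-y),\quad y(0)=g_0,\qquad\quad\dot h=\mu(\delta(g)-h),\quad h(0)=\delta_0 .
\]
Jensen's inequality gives $\delta(y)\ge h>0$, so $y$ is a Lipschitz path in $D$.

\smallskip
\emph{Step 1: the length of the averaged path.} On $\C$ we have $|z-g|\le\delta(g)$ and $|\dot z|\le L\delta(g)$. Moreover $|z-y|\le\delta_0$ at $t=0$, and
\[
\frac{d}{dt}(z-y)=-\mu(z-y)+\dot z+\mu(z-g).
\]
Variation of constants gives $|z-y|\le(1+L/\mu)h\le2h$. Hence $|\dot y|\le\mu\delta(g)+2\mu h=\dot h+3\mu h$. With $h_T=h(T)$,
\[
\int_0^T\frac{|\dot y|}{\delta(y)}\,dt\le\ln\frac{h_T}{\delta_0}+3\mu T .
\]
Complete the path by the segment from $y(T)$ to $r=g(T)$, whose Euclidean length is at most $2h_T+\delta_r$. By concavity it contributes at most $(2h_T+\delta_r)I$, where
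\[
I=\int_0^1\frac{d\tau}{(1-\tau)h_T+\tau\delta_r},\qquad\min\{h_T,\delta_r\}\,I\le1,\qquad(h_T-\delta_r)I=\ln\frac{h_T}{\delta_r}.
\]
Now $2h_T+\delta_r=3\min\{h_T,\delta_r\}-(h_T-\delta_r)+3(h_T-\delta_r)_+$. Adding the two contributions and subtracting $\Lambda$ gives
\begin{equation}\label{step1}
X\le3\mu T+3+3\Big(\ln\frac{h_T}{\delta_r}\Big)_+ .
\end{equation}

\emph{Step 2: a bound on $h_T$.} Take $\mu=L^2/\lambda=\chi^2\lambda$. Choose $i$ with $\delta_i(r)=\delta_r$, and let
\[
a=\nabla\delta_i(r),\qquad s(t)=\delta_r+a\cdot(z-r).
\]
We claim that
\begin{equation}\label{slack}
\dot s+\mu s\ge\tfrac\lambda2\,\delta(g).
\end{equation}
Put $\bar a=(a,0)$ and $\xi=\psi(x)-(g,0)$, so that $|\xi|=W$. Concavity of $\delta_i$ gives $s\ge\delta(g)+\bar a\cdot\xi$. If $W=0$, then $\dot s=0$ and (\ref{slack}) holds. Otherwise let $b=\bar a+\xi/W$. Since $|\bar a|\le1$, we have $|b|^2\le2+2\bar a\cdot\xi/W$, and so
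\[
s\ge\delta(g)-W+\tfrac12W|b|^2 .
\]
By (\ref{rates}), $\xi\cdot\dot\psi\le-\lambda W^2$ and $|\dot\psi|\le LW$. Using $L|b|\le\lambda/2+\mu|b|^2/2$, we obtain
\[
\dot s=(b-\xi/W)\cdot\dot\psi\ge\lambda W-LW|b|\ge\tfrac\lambda2W-\tfrac\mu2W|b|^2 .
\]
Hence $\dot s+\mu s\ge\frac\lambda2W+\mu(\delta(g)-W)$. This implies (\ref{slack}), because $W\le\delta(g)$ and $\mu\ge\lambda$.

The function $h/(2\chi^2)$ satisfies (\ref{slack}) with equality. At $t=0$, concavity gives $s\ge\delta_0-|z-g_0|\ge\delta_0/2\ge h/(2\chi^2)$. So $s\ge h/(2\chi^2)$ on $[0,T]$. Since $g(T)=r$, we also have $s(T)\le2\delta_r$. Therefore $h_T\le4\chi^2\delta_r$. Substituting into (\ref{step1}) and taking the infimum over $T$ proves (\ref{lowT}).
\end{pf}

\begin{remark}\label{rm:exact}
The time $T^*$ refers to exact arrival and $T_E$ to arrival within $\epsilon$, but the difference is small. Let $\epsilon\le\delta_\infty(r)/3$. Hold $g$ for a time $1/\lambda$ after $T_E$, and then set $g=r$. At that moment $\sqrt V\le e^{-1}(\delta_\infty(r)+\epsilon)+\epsilon<\delta_\infty(r)$. Thus $T^*\le T_E+1/\lambda$. Letting $\eta\to0$ in (\ref{upT}) gives $\lambda T^*\le5X+6$. Together with (\ref{lowT}), this shows that $1+\lambda T^*$ and $1+X$ agree up to factors depending only on $\chi$.
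\end{remark}

\begin{remark}\label{rm:slope}
If the slopes are only bounded by some $\theta>1$, a weaker comparison remains. Inequality (\ref{udot}) gives $\lambda\le-\dot u+(2+\theta)\omega$, so $\lambda T_E\le1+3(2+\theta)k_\infty$ by (\ref{two}). Inequality (\ref{step1}) does not use the slope condition. If $\bar\delta=\sup\delta_\infty$ is finite, taking $\mu=L$ in it gives $k_\infty\le3LT^*+3+\Lambda+3\ln(\bar\delta/\delta_\infty(r))$. So $T_E$ is at most $9(2+\theta)\chi T^*$ plus a term that is logarithmic in the margins of the two set-points.
\end{remark}

\section{Polytopic Constraints and Linear Systems}\label{sec:lin}
Consider the constraints
\begin{equation}\label{poly}
c_{xi}^Tx+c_{gi}^Tx_g+d_i\ge0,\qquad c_{xi}\ne0,\quad i=1,\dots,n_c,
\end{equation}
and suppose that $V\ge|x-x_g|_P^2=(x-x_g)^TP(x-x_g)$ with $P>0$. By the Cauchy--Schwarz inequality, (\ref{poly}) holds on $\C$ for the thresholds
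\begin{equation}\label{thr}
\delta_i(g)=\frac{(c_{xi}+c_{gi})^Tx_g+d_i}{\sqrt{c_{xi}^TP^{-1}c_{xi}}} .
\end{equation}
Their squares are the levels of \cite[Propositions 1 and 2]{GN14}. In this section and the next, $D$ is assumed nonempty.

\begin{proposition}\label{pr:poly}
If $x_g$ is affine in $g$, the thresholds (\ref{thr}) are concave and have bounded gradients. If moreover $V$ has the form (\ref{Vpsi}), then $|\nabla\delta_i|\le1$ whenever $c_{gi}=0$ or $(c_{xi}+c_{gi})^Tx_g$ is independent of $g$.
\end{proposition}

\begin{pf}
The thresholds are affine, and in the second case $\delta_i$ is constant. If $c_{gi}=0$, note that $V(x_{g'},g')=0$ forces $\psi(x_{g'})=(g',0)$. Hence
\[
|\delta_i(g')-\delta_i(g)|\le|x_{g'}-x_g|_P\le\sqrt{V(x_{g'},g)}=|g'-g| .
\]
\end{pf}

The first case covers all pure state constraints. The second covers input constraints whose steady-state value does not depend on $g$. Every constraint in the numerical examples of \cite{GN14} is of one of these two kinds. Other constraints may have larger slopes, and are covered by Theorem \ref{th:main} and Remark \ref{rm:slope}.

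\begin{proposition}
Let $\dot x=Ax+Bg$, where $A^TP+PA=-Q$ with $P,Q>0$ and $B$ has full column rank. Put $G=-A^{-1}B$, and choose the reference coordinates so that $G^TPG=I$. Then $V=|x-Gg|_P^2$ satisfies (\ref{Vpsi}) and (\ref{rates}) with
\[
\lambda=\tfrac12\lambda_{\min}(P^{-1/2}QP^{-1/2}),\qquad L=\|P^{1/2}AP^{-1/2}\| .
\]
\end{proposition}

\begin{pf}
Take $z=G^TPx$ and $\tilde z=P^{1/2}(I-GG^TP)x$. The matrix $GG^TP$ is the $P$-orthogonal projection on the range of $G$. This gives (\ref{Vpsi}) and $|\psi(x)|=|x|_P$. Both inequalities in (\ref{rates}) then follow from $f=A(x-Gg)$.
\end{pf}

For a given linear closed loop, Theorem \ref{th:time} therefore holds with the same constants for every polytopic state constraint set.

\section{Robotic Systems}\label{sec:rob}
A manipulator under PD control with gravity compensation obeys
\[
M(q)\ddot q+C(q,\dot q)\dot q=-K_P\tilde q-K_D\dot q,\qquad\tilde q=q-g,
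\]
with $K_P,K_D>0$, $x=(q,\dot q)$ and $x_g=(g,0)$. We assume the usual properties: $M$ is smooth, $M\ge\underline M>0$, $M$ and $\partial M/\partial q$ are bounded, $\|C\|\le k_C|\dot q|$, and $\dot M=C+C^T$. Theorem \ref{th:main} applies to the energy function used in \cite{GN14}, with the thresholds (\ref{thr}). For Theorem \ref{th:time} we add the classical cross term:
\[
V=\tfrac12\tilde q^TK_P\tilde q+\tfrac12\dot q^TM\dot q+\alpha\,\tilde q^TM\dot q .
\]

\begin{proposition}
Define the thresholds by (\ref{thr}) with $P=\frac14\mathrm{diag}(K_P,\underline M)$, and suppose that $\delta_\infty\le\bar\delta<\infty$. For all small $\alpha>0$, Assumption \ref{as:1}, (\ref{Vpsi}) and (\ref{rates}) hold in the reference coordinates $(K_P/2)^{1/2}g$. The constants $\alpha,\lambda,L$ can be chosen to depend only on the manipulator, its gains and $\bar\delta$.
\end{proposition}

\begin{pf}
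For small $\alpha$ we have $V\ge|x-x_g|_P^2$, and $V$ is at most a constant times $|x-x_g|^2$. Completing the square gives (\ref{Vpsi}) with
\[
z=(K_P/2)^{1/2}(q+\alpha K_P^{-1}M\dot q),\qquad
\tilde z=\big(\tfrac12(M-\alpha^2MK_P^{-1}M)\big)^{1/2}\dot q .
\]
For constant $g$,
\[
\dot V=-\dot q^TK_D\dot q+\alpha\big(\dot q^TM\dot q+\tilde q^TC^T\dot q-\tilde q^TK_P\tilde q-\tilde q^TK_D\dot q\big).
\]
On the open set $\{V<4\bar\delta^2\}$, which contains $\C$, the vectors $\tilde q$ and $\dot q$ are bounded independently of $\alpha$. There Young's inequality gives
\[
\dot V\le-\big(\lambda_{\min}(K_D)-\alpha c\big)|\dot q|^2-\tfrac\alpha2\,\tilde q^TK_P\tilde q,
\]
with $c$ independent of $\alpha$. For small $\alpha$ this is at most $-2\lambda V$ for some $\lambda>0$. On the same set $\partial\psi/\partial x$ is bounded and $|f|$ is at most a constant times $|x-x_g|$. This gives $L$.
\end{pf}

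\section{Example: Comparison with the Standard Laws}\label{sec:ex}
Consider $\dot x=g-x$ in $\R^3$ with $V=|x-g|^2$, so that $\lambda=L=1$. For $0<s\le1/3$, confine the state to the wedge $sx_3\pm\sqrt{1-s^2}\,x_2\ge0$. The thresholds are
\[
\delta_{1,2}=sg_3\pm\sqrt{1-s^2}\,g_2 .
\]
Let $x(0)=g_0=(0,0,1)$ and $r=(a,0,1)$ with $a$ large. Then $\Lambda=0$. We compare three laws. For the last two, the speed $\gamma(t)\ge0$ may be chosen in any way that keeps $(x,g)\in\C$.

\begin{itemize}
\item \textbf{Proposed law.} In the half-plane $g_2=0$, the metric $|dg|/\delta_\infty$ is $1/s$ times the hyperbolic metric. So $X\le(2/s)\,\mathrm{arsinh}(a/2)\le(2/s)\ln(1+a)$. With $p=6$ and $\kappa=64$, Proposition \ref{pr:up} gives
\[
T_E\le5+\frac{10}s\ln(1+a).
\]

\item \textbf{Straight line \cite{GN14}.} Here $\dot g=\gamma\hr$ and $\delta_\infty\equiv s$. Hence $\dot x_1\le s$ and $g_1\le x_1+s$. Reaching $g_1=a/2$ takes a time of at least $a/(2s)-1$.

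\item \textbf{Attraction/repulsion \cite{NG18,delay,MH24}.} By symmetry $g_2\equiv0$. Outside the smoothing neighborhood of $r$, the law has the form
\[
\dot g=\gamma\,\big[\hr+b\,(\nabla\delta_1+\nabla\delta_2)\big]=\gamma\,\big[\hr+(0,0,2sb)\big],\qquad b\ge0,
\]
so $g_3\ge1$. If $g_0$ respects the static margin, then $b\le1$ for every choice of the influence distance. While $g_1\le a/2$ and $g_3-1\le a/2$, we have $\hr_1\ge1/\sqrt2$ and $\hr_3\le0$, so $\dot g_3\le2\sqrt2\,s\,\dot g_1$. It follows that $g_3\le Y:=1+3sg_1$ until $g_1=a/2$. Hence $|x-g|\le sY$, and $Z=1+3sx_1$ satisfies $Z\ge(1-3s^2)Y\ge Y/2$ and $\dot Z\le3s^2Y\le6s^2Z$. Thus $Y\le2e^{6s^2t}$, and reaching $g_1=a/2$ takes a time of at least
\[
\frac1{6s^2}\ln\frac{3sa}4 .
\]
\end{itemize}

By Remark \ref{rm:exact}, $T^*\le6+(10/s)\ln(1+a)$. As $a\to\infty$, the ratio of the settling time to $1+T^*$ diverges for the straight line. For attraction/repulsion its lower limit is at least $1/(60s)$, which is unbounded as the wedge narrows. Neither law satisfies a bound of the form (\ref{ratio}) with constants depending only on the plant, however its speed is chosen.

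\section{Conclusions and Future Works}
A change of direction in the Explicit Reference Governor keeps its closed form and its safety, and gives convergence to the exact projection of the request on a convex admissible set. For concave thresholds and requests in $D$, the path of the reference is within a factor $2n_c^{1/p}$ of a geodesic. Under the hypotheses of Theorem \ref{th:time}, the settling time is optimal up to constants that depend only on $\lambda$ and $L$.

The comparison is with signals that respect the same Lyapunov bound. A controller that leaves $\C$ while satisfying (\ref{con}) may be faster. No rate has been proved for requests outside $D$, and the constants $2$ and $15\chi^2$ are not claimed to be sharp. Their best values, and a sampled version of Theorem \ref{th:time}, remain open.

\end{document}
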